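\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Square negative correlation and codimension]{The square negative correlation property on low codimensional projections of $\ell_p^n$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study for which subspaces $E$ the orthogonal projection $P_EB_p^n$ of the unit ball of $\ell_p^n$ satisfies the square negative correlation property with respect to every orthonormal basis. For the cube we find the exact threshold: the property holds for every $E$ of codimension at most two, and it fails for some $E$ of codimension three when $n\ge10$. For $5/2\le p<\infty$ and $n$ large it already fails for some $E$ of codimension two, even in isotropic position. For every $2<p<\infty$ and $n$ large it fails for some $E$ of codimension at most $Cp/(p-2)$. For $1\le p<2$ and $n$ large it fails for every $E$ of codimension at most $c(p)n$. The last result disproves the case $p<2$ of a statement of Alonso-Guti\'errez and Bernu\'es on the hyperplane orthogonal to $(1,\dots,1)$.
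\end{abstract}

\maketitle

\section{Introduction and notation}

Given a random vector $X$ in a Euclidean space and two vectors $u,v$, put
$$
f_X(u,v)=\E\langle X,u\rangle^2\langle X,v\rangle^2-\E\langle X,u\rangle^2\,\E\langle X,v\rangle^2 .
$$
The square negative correlation property (SNCP) with respect to an orthonormal basis asks that $f_X\le0$ on all pairs of distinct vectors of that basis. We say that a symmetric convex body $K$, in a subspace $E$ of $\R^n$, has the \emph{full SNCP} if a random vector uniformly distributed on $K$ has the SNCP with respect to every orthonormal basis of $E$. Equivalently, $f_X(u,v)\le0$ whenever $u,v\in E$ are orthogonal. We write $B_p^n$ for the unit ball of $\ell_p^n$, $\{e_i\}$ for the canonical basis, $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto $E$.

For the canonical basis, the SNCP was proved for $B_p^n$ by Anttila, Ball and Perissinaki \cite{ABP} and for generalized Orlicz balls by Wojtaszczyk \cite{W}. Alonso-Guti\'errez and Bastero \cite[Theorem 3.2]{AB1} showed that all hyperplane projections of the cube have the full SNCP. Alonso-Guti\'errez and Bernu\'es \cite{ABe2} proved that $B_p^n$ has it for $p\ge2$, and that it does not for $1\le p<2$ and $n$ large. They also stated \cite[Corollary 1.2]{ABe2} that the projection of $B_p^n$ onto $(1,\dots,1)^\perp$ has the full SNCP for every $p\ge1$ and $n$ large.

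The original interest of the full SNCP was that it gives the variance inequality for all linear images of the body \cite[Proposition 2.6]{AB1}. That inequality was verified by other means for hyperplane projections of $B_p^n$ \cite{AB2} and for projections of the cube of codimension at most $\sqrt n$ \cite{ABe1}. It is now known for all log-concave vectors; see \cite{KL,CK} for the isotropic case and \cite{L} for the general one. These results do not determine the sign of $f_X(u,v)$. In this paper we ask how many dimensions can be projected away before the sign changes.

\medskip

In Section 3 we answer this question for the cube.

\begin{thm}\label{thm:cube}
Let $X$ be uniformly distributed on $P_EB_\infty^n$.
\begin{itemize}
\item[(a)] If $E$ has codimension at most $2$, then for all orthonormal $u,v\in E$
\begin{equation}\label{eq:cube}
f_X(u,v)\le-\frac2{15}\sum_{i=1}^nu_i^2v_i^2 .
\end{equation}
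In particular, $P_EB_\infty^n$ has the full SNCP.
\item[(b)] If $k\ge3$ and $n\ge2k+4$, there is a subspace $E$ of codimension $k$ such that $P_EB_\infty^n$ does not have the full SNCP.
\end{itemize}
\end{thm}

For $E=\R^n$ there is equality in \eqref{eq:cube}. Thus part (a) says that a projection of codimension one or two can only decrease the covariances $f_X(u,v)$ of the cube. The example in part (b) has a version for all $p>2$. Write $F(x)=\Gamma(5x)\Gamma(x)/\Gamma(3x)^2$.

\begin{thm}\label{thm:pairs}
Let $2<p<\infty$ and let $k$ be an integer with
\begin{equation}\label{eq:k}
k>\frac{3-F(1/p)}{2\,(1-2^{2/p-1})^2}.
\end{equation}
For $n\ge n_0(p,k)$ there is a subspace $E\subset\R^n$ of codimension $k$ such that $P_EB_p^n$ does not have the full SNCP. The smallest such $k$ is at most $Cp/(p-2)$, where $C$ is an absolute constant.
\end{thm}

These examples are linear images of $\ell_p$-balls, and they fail only because they are not isotropic. Since the full SNCP survives every codimension for $p=2$ and codimension two for $p=\infty$, one might expect it to survive codimension two in between. In Section 4 we show that it does not, and that isotropy does not help.

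\begin{thm}\label{thm:two}
Let $5/2\le p<\infty$. For $n\ge n_0(p)$ there are a subspace $E\subset\R^n$ of codimension $2$ and orthonormal vectors $u,v\in E$ such that a random vector $X$ uniformly distributed on $P_EB_p^n$ satisfies
$$
\E\langle X,u\rangle\langle X,v\rangle=0\qquad\text{and}\qquad f_X(u,v)>0 .
$$
Consequently, neither $P_EB_p^n$ nor its isotropic position has the full SNCP.
\end{thm}

We do not know whether codimension two suffices when $2<p<5/2$. In Section 5 we turn to $p<2$, where no choice of a subspace of small codimension works.

\begin{thm}\label{thm:small}
For every $1\le p<2$ there are $c(p)>0$ and $n_0(p)\in\N$ such that, if $n\ge n_0(p)$ and $E\subset\R^n$ is any subspace of codimension at most $c(p)n$, then $P_EB_p^n$ does not have the full SNCP.
\end{thm}

\begin{cor}\label{cor:diag}
If $1\le p<2$ and $n$ is large enough, depending on $p$, no hyperplane projection of $B_p^n$ has the full SNCP. In particular, \cite[Corollary 1.2]{ABe2} is false for $1\le p<2$.
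\end{cor}

The remark at the end of Section 5 locates the discrepancy. All references to statements in \cite{ABe2} follow the numbering of its arXiv version.

\section{Preliminary results}

If $\zeta_r$ are independent symmetric random variables with finite fourth moments, $U_1=\sum\alpha_r\zeta_r$ and $U_2=\sum\beta_r\zeta_r$, then expanding the product gives
\begin{equation}\label{eq:four}
\E U_1^2U_2^2=\E U_1^2\,\E U_2^2+2(\E U_1U_2)^2+\sum_r\big(\E\zeta_r^4-3(\E\zeta_r^2)^2\big)\alpha_r^2\beta_r^2 .
\end{equation}
The coefficient $\E\zeta^4-3(\E\zeta^2)^2$ equals $-2$ for a random sign and $-2/15$ for the uniform distribution on $[-1,1]$.

For $1\le p<\infty$ let $V(t)=|t|^p/p$ and $\varphi(t)=|t|^{p-1}\sgn t$, and for a vector $x$ let $V(x)=\sum_iV(x_i)$. Throughout, $g,g_1,g_2,\dots$ are independent with density proportional to $e^{-V}$, and $\sigma^2=\E g^2$. For $\alpha>-1$,
\begin{equation}\label{eq:moments}
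\E|g|^\alpha=p^{\alpha/p}\,\frac{\Gamma\big(\frac{\alpha+1}p\big)}{\Gamma\big(\frac1p\big)},\qquad \E|g|^{\alpha+p}=(\alpha+1)\E|g|^\alpha .
\end{equation}
In particular $\E|g|^p=1$ and $\E g^4=F(1/p)\sigma^4$. The function $F$ is strictly increasing on $(0,1]$ and $F(1/2)=3$ \cite[Lemma 2.3]{ABe2}.

For a subspace $E\subset\R^n$ and $y\in E$ put
$$
V_E(y)=\min_{t\in E^\perp}V(y+t)=\frac1p\|y\|_{P_EB_p^n}^p ,
$$
and let $Y_E$ be a random vector in $E$ with density proportional to $e^{-V_E}$. It is symmetric and log-concave. We pass from $Y_E$ to the uniform distribution by the usual radial argument (see \cite{SZ,BN}). If $K\subset\R^d$ is a symmetric convex body and $h$ is continuous and homogeneous of degree $\alpha\ge0$, then
\begin{equation}\label{eq:radial}
\int h(y)\,e^{-\|y\|_K^p/p}dy=\int_0^\infty e^{-s}\int_{(ps)^{1/p}K}h\,dy\,ds
=p^{\frac{d+\alpha}p}\,\Gamma\Big(1+\frac{d+\alpha}p\Big)\int_Kh\,dy .
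\end{equation}
Write $\rho_X(u,v)=\E\langle X,u\rangle^2\langle X,v\rangle^2/(\E\langle X,u\rangle^2\E\langle X,v\rangle^2)$, so that $f_X>0$ means $\rho_X>1$.

\begin{lemma}\label{lem:transfer}
Let $1\le p<\infty$ and let $u,v\in E\setminus\{0\}$.
\begin{itemize}
\item[(i)] If $X$ is uniformly distributed on $P_EB_p^n$, then $\rho_X(u,v)=\gamma_d\,\rho_{Y_E}(u,v)$, where $\gamma_d$ depends only on $p$ and $d=\dim E$, and $\gamma_d\to1$ as $d\to\infty$.
\item[(ii)] If $f_{Y_E}(u,v)>0$, then for all large $N$ a random vector $X$ uniformly distributed on $P_{E\times\R^N}B_p^{n+N}$ satisfies $f_X(u,v)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:radial},
$$
\gamma_d=\frac{\Gamma\big(1+\frac{d+2}p\big)^2}{\Gamma\big(1+\frac dp\big)\Gamma\big(1+\frac{d+4}p\big)},
$$
which tends to $1$ by Stirling's formula. For (ii), note that $Y_{E\times\R^N}$ is obtained by appending $N$ independent copies of $g$ to $Y_E$. This leaves $\rho(u,v)$ unchanged, and we apply (i).
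\end{proof}

We will also need the functional form of Cauchy's projection formula. It is the tool behind the computations in \cite{BN,AB2,ABe2}.

\begin{lemma}\label{lem:cauchy}
Let $W:\R^d\to\R$ be convex and $C^1$, with $W(x)\to\infty$ as $|x|\to\infty$. Let $\theta\neq0$ and let $h\ge0$ be a Borel function that is constant on lines parallel to $\theta$. Then
$$
\int_{\theta^\perp}h(y)\,e^{-\min_sW(y+s\theta)}\,dy=\frac1{2|\theta|}\int_{\R^d}h\,|\partial_\theta W|\,e^{-W}.
$$
\end{lemma}

\begin{proof}
The function $s\mapsto e^{-W(y+s\theta)}$ is unimodal and vanishes at infinity, so its total variation is twice its maximum. Integrate in $y$.
\end{proof}

\section{The SNCP on projections of $B_\infty^n$}

In this section we prove Theorems \ref{thm:cube} and \ref{thm:pairs}. We start by reducing Theorem \ref{thm:cube}(a) to a convenient family of subspaces.

Replacing $E$ by $E\times\{0\}$ in a larger space, we may assume that the codimension is exactly $2$. Both sides of \eqref{eq:cube} are continuous in $(E,u,v)$, so we may also assume that $E$ is generic. After changing signs and permuting the coordinates,
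\begin{equation}\label{eq:E}
E^\perp=\big\{\big(a_l(\alpha+\beta t_l)\big)_{l=1}^n:\alpha,\beta\in\R\big\},\qquad a_l>0,\quad t_1<\dots<t_n .
\end{equation}
Define
$$
\pi_{ij}=\frac{a_ia_j|t_i-t_j|}{\sum_{k<l}a_ka_l|t_k-t_l|},\qquad \pi_i=\sum_{j=1}^n\pi_{ij},\qquad q(x)=\sum_{i,j=1}^n\pi_{ij}x_ix_j .
$$
Then $\sum_{i<j}\pi_{ij}=1$ and $\sum_i\pi_i=2$.

A projection of a polytope is tiled by projections of faces; this was used in \cite{ABBW,ABe1}. We need the tiling explicitly, including the signs.

\begin{lemma}\label{lem:tiling}
Let $E$ be as in \eqref{eq:E}. Choose a pair $i<j$ with probability $\pi_{ij}$, and then choose $\xi$ uniformly on the face $C_{ij}=\{x\in B_\infty^n:x_i=-1,\ x_j=1\}$. Then $P_E\xi$ is uniformly distributed on $P_EB_\infty^n$.
\end{lemma}

\begin{proof}
For $y\in P_EB_\infty^n$, parametrize the compact fibre $B_\infty^n\cap(y+E^\perp)$ by $(\alpha,\beta)$ as in \eqref{eq:E}. Let $x$ be a point of the fibre with maximal $\beta$. Suppose that $x$ lies in none of the faces $C_{ij}$, $i<j$. Then there is $t_*$ such that $t_l<t_*$ whenever $x_l=1$ and $t_l>t_*$ whenever $x_l=-1$. Adding a small positive multiple of $(a_l(t_l-t_*))_l$ to $x$ keeps it in the fibre and increases $\beta$, a contradiction.

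Conversely, let $x\in C_{ij}$ and suppose that $x+(a_l(\alpha+\beta t_l))_l\in B_\infty^n$. Then $\alpha+\beta t_i\ge0\ge\alpha+\beta t_j$, so $\beta<0$ unless $\alpha=\beta=0$. Thus $x$ is the only maximizer in its fibre.

It follows that $P_E$ maps $\bigcup_{i<j}C_{ij}$ bijectively onto $P_EB_\infty^n$. Its Jacobian on $C_{ij}$ is the absolute value of the $(i,j)$ minor of an orthonormal basis of $E^\perp$, and this is proportional to $a_ia_j|t_i-t_j|$.
\end{proof}

The next lemma collects classical facts about the weights $\pi_{ij}$. Part (i) expresses that $|s-t|$ is a kernel of negative type. Part (ii) is Minkowski's inequality for planar zonotopes. Part (iii) is the planar case of the Rayleigh property of zonotope volume polynomials; see \cite{FMMZ,FHMNWZ}.

\begin{lemma}\label{lem:weights}
With the notation above:
\begin{itemize}
\item[(i)] $q(x)\le0$ if $\sum_ia_ix_i=0$, and in particular if $x\in E$;
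\item[(ii)] $q(x)\le\frac12\big(\sum_i\pi_ix_i\big)^2$ for every $x\in\R^n$;
\item[(iii)] $\pi_{ij}\le\pi_i\pi_j$ for all $i,j$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|t_i-t_j|=\int_\R(\mathbf 1_{\{t_i>s\}}-\mathbf 1_{\{t_j>s\}})^2ds$. Hence, if $\sum_ic_i=0$,
$$
\sum_{i,j}c_ic_j|t_i-t_j|=-2\int_\R\Big(\sum_{i:\,t_i>s}c_i\Big)^2ds\le0 ,
$$
which is (i). Since $\sum_i\pi_i=2$, the quantity $q(x)-\frac12(\sum_i\pi_ix_i)^2$ does not change when a constant is added to all the $x_i$. We may therefore assume that $\sum_ia_ix_i=0$, and (ii) follows from (i). Finally, Ptolemy's inequality
$$
|t_i-t_j||t_k-t_l|\le|t_i-t_k||t_j-t_l|+|t_i-t_l||t_j-t_k|
$$
gives $\pi_{ij}\pi_{kl}\le\pi_{ik}\pi_{jl}+\pi_{il}\pi_{jk}$. Summing over $k<l$ gives (iii).
\end{proof}

We can now compute $f_X$ exactly.

\begin{proposition}\label{prop:formula}
Let $E$ be as in \eqref{eq:E}, let $X$ be uniformly distributed on $P_EB_\infty^n$, and let $u,v\in E$ be orthonormal. Put $w_i=u_iv_i$ and $m(x)=\frac23\sum_i\pi_ix_i^2-q(x)$. Then
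$$
f_X(u,v)=-\frac2{15}\sum_iw_i^2-\frac8{15}\sum_i\pi_iw_i^2+\frac89\,q(w)+\frac49\sum_{i,j}\pi_{ij}u_i^2v_j^2-m(u)m(v).
$$
\end{proposition}

\begin{proof}
Take $X=P_E\xi$ as in Lemma \ref{lem:tiling}, and let $\E_{ij}$ be the expectation conditioned on the pair $(i,j)$. For $x\in E$,
$$
\langle X,x\rangle=(x_j-x_i)+\sum_{l\ne i,j}x_l\xi_l ,
$$
where the $\xi_l$ are independent and uniform on $[-1,1]$. Joint moments of even order do not change if the first term is multiplied by an independent random sign, so \eqref{eq:four} applies.

Set $r=w_i+w_j$ and $s=u_iv_j+u_jv_i$, so that $(u_j-u_i)(v_j-v_i)=r-s$. Then
$$
\E_{ij}\langle X,u\rangle^2=\tfrac13+b(u),\qquad \E_{ij}\langle X,v\rangle^2=\tfrac13+b(v),\qquad \E_{ij}\langle X,u\rangle\langle X,v\rangle=\tfrac23r-s,
$$
where $b(x)=\frac23(x_i^2+x_j^2)-2x_ix_j$. Therefore
$$
\E_{ij}\langle X,u\rangle^2\langle X,v\rangle^2=\frac19+\frac{b(u)+b(v)}3+R_{ij}-\frac2{15}\sum_{l\ne i,j}w_l^2 ,
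$$
with $R_{ij}=b(u)b(v)+2(\frac23r-s)^2-2(r-s)^2$. Using $(u_i^2+u_j^2)v_iv_j+(v_i^2+v_j^2)u_iu_j=rs$, we get
\begin{align*}
b(u)b(v)&=\tfrac49(u_i^2+u_j^2)(v_i^2+v_j^2)-\tfrac43rs+4w_iw_j,\\
2(\tfrac23r-s)^2-2(r-s)^2&=-\tfrac{10}9r^2+\tfrac43rs .
\end{align*}
The terms in $rs$ cancel, and
$$
R_{ij}=\tfrac49(u_i^2v_j^2+u_j^2v_i^2)-\tfrac23(w_i^2+w_j^2)+\tfrac{16}9w_iw_j .
$$
Now average over $i<j$ with the weights $\pi_{ij}$. The average of $b(x)$ is $m(x)$, and that of $\sum_{l\ne i,j}w_l^2$ is $\sum_l(1-\pi_l)w_l^2$. Subtracting $(\frac13+m(u))(\frac13+m(v))$ gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}(a)]
By Lemma \ref{lem:weights}(i), $m(u)\ge\frac23\sum_i\pi_iu_i^2\ge0$, and the same holds for $v$. By Lemma \ref{lem:weights}(iii), the symmetric coefficients $\pi_i\pi_j-\pi_{ij}$ are non-negative. Since $u_i^2v_j^2+u_j^2v_i^2\ge2w_iw_j$,
\begin{align*}
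m(u)m(v)-\frac49\sum_{i,j}\pi_{ij}u_i^2v_j^2&\ge\frac49\sum_{i,j}(\pi_i\pi_j-\pi_{ij})u_i^2v_j^2\\
&\ge\frac49\Big(\sum_i\pi_iw_i\Big)^2-\frac49\,q(w).
\end{align*}
We insert this in Proposition \ref{prop:formula} and use Lemma \ref{lem:weights}(ii):
\begin{align*}
f_X(u,v)+\frac2{15}\sum_iw_i^2&\le-\frac8{15}\sum_i\pi_iw_i^2+\frac43\,q(w)-\frac49\Big(\sum_i\pi_iw_i\Big)^2\\
&\le-\frac8{15}\sum_i\pi_iw_i^2+\frac29\Big(\sum_i\pi_iw_i\Big)^2 .
\end{align*}
By the Cauchy--Schwarz inequality, $(\sum_i\pi_iw_i)^2\le2\sum_i\pi_iw_i^2$. So the last expression is at most $-\frac4{45}\sum_i\pi_iw_i^2\le0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:cube}(b) and \ref{thm:pairs}]
Let $2<p\le\infty$, $n=2k+N$ with $N\ge1$, and
$$
E=\{x\in\R^n:x_{2j-1}=x_{2j}\text{ for }1\le j\le k\}.
$$
We use the orthonormal basis of $E$ formed by the vectors $(e_{2j-1}+e_{2j})/\sqrt2$, $j\le k$, and $e_{2k+1},\dots,e_n$. In this basis $P_EB_p^n$ is obtained from $B_p^{k+N}$ by multiplying the first $k$ coordinates by $\lambda=2^{1/2-1/p}$. For finite $p$, the vector $Y=Y_E$ therefore has coordinates $(\lambda g_1,\dots,\lambda g_k,g_{k+1},\dots,g_{k+N})$. For $p=\infty$ the same is true of the uniform vector, which we also call $Y$, if we take $g$ uniform on $[-1,1]$ and set $F(0)=9/5$.

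Let $u$ and $v$ have their first $k$ coordinates equal to $(2k)^{-1/2}$, and their last $N$ coordinates equal to $(2N)^{-1/2}$ and $-(2N)^{-1/2}$ respectively. They are orthonormal, and \eqref{eq:four} gives
$$
f_Y(u,v)=\frac{\sigma^4}4\left(2(\lambda^2-1)^2-\big(3-F(1/p)\big)\Big(\frac{\lambda^4}k+\frac1N\Big)\right).
$$
If $p=\infty$, $k\ge3$ and $N\ge4$, the bracket is at least $2-\frac65(\frac43+\frac14)=\frac1{10}$. This proves Theorem \ref{thm:cube}(b). If $p<\infty$ and \eqref{eq:k} holds, the bracket is positive for large $N$, and Lemma \ref{lem:transfer}(ii) applies.

Finally, $F(x)=\frac95\Gamma(1+5x)\Gamma(1+x)/\Gamma(1+3x)^2$ is smooth on $[0,\frac12]$, so $3-F(1/p)\le C(1-2/p)$. Also $1-2^{2/p-1}\ge\frac12(1-2/p)$. Hence the right-hand side of \eqref{eq:k} is at most $2Cp/(p-2)$.
\end{proof}

\section{The SNCP on a projection of $B_p^n$ of codimension two}

In this section we prove Theorem \ref{thm:two}. Fix $2<p<\infty$. For $0<\delta\le1$ and $m\ge2$, let $E\subset\R^{m+3}$ be the orthogonal complement of the vectors
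$$
\theta_1=e_1+e_2-\delta e_3,\qquad \theta_2=e_1-e_2+e_4+\dots+e_{m+3}.
$$
It contains the orthogonal vectors
$$
u=\frac\delta2(e_1+e_2)+e_3,\qquad v=e_4-e_5 ,
$$
which we do not normalize. We will show that $f_{Y_E}(u,v)>0$ if $p\ge5/2$, $\delta$ is small and $m$ is large.

The projection along $\theta_1$ is described by the convex function
$$
W_\delta(x,y)=\min_{t\in\R}\big(V(x+t)+V(x-t)+V(y-\delta t)\big),\qquad (x,y)\in\R^2 .
$$
It is even in each variable. The minimizer $t=t_\delta(x,y)$ is unique and continuous in $(x,y)$, so $W_\delta$ is $C^1$ and
$$
D_\delta:=\partial_xW_\delta=\varphi(x+t)+\varphi(x-t),\qquad \partial_yW_\delta=\varphi(y-\delta t).
$$
By convexity, $V(x+t)+V(x-t)\ge V(x)+V(t)$ and $V(t)+V(y-\delta t)\ge2^{1-p}V(y)$. Hence
\begin{equation}\label{eq:coercive}
W_\delta(x,y)\ge V(x)+2^{1-p}V(y)\qquad\text{for }0\le\delta\le1 .
\end{equation}
Let $(\xi,\eta)$ have density proportional to $e^{-W_\delta}$, and put $D=D_\delta(\xi,\eta)$. Both $\eta$ and $D$ have moments of all orders. We also set $\tau=\Cov(g^2,\varphi(g)^2)$. By \eqref{eq:moments} and Jensen's inequality,
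\begin{equation}\label{eq:tau}
\tau=p+1-(p-1)\,\E g^2\,\E|g|^{p-2}>2 .
\end{equation}

The first proposition shows that the projection along $\theta_2$ reduces our problem to the sign of a covariance in the plane.

\begin{proposition}\label{prop:glue}
Fix $\delta\in(0,1]$ and suppose that $\Cov(\eta^2,D^2)\neq0$. Then, as $m\to\infty$,
$$
f_{Y_E}(u,v)\sim-\frac{(\tau-2)\Cov(\eta^2,D^2)}{m^2\,(\E\varphi(g)^2)^2}.
$$
\end{proposition}

\begin{proof}
Consider the linear map
$$
L(z)=\Big(\frac{z_1-z_2}2,\ z_3+\delta\,\frac{z_1+z_2}2,\ z_4,\dots,z_{m+3}\Big)\in\R^{m+2}.
$$
Its kernel is $\R\theta_1$, and $\theta:=L\theta_2=(1,0,1,\dots,1)$. Let $W(x,y,z')=W_\delta(x,y)+V(z')$ for $z'\in\R^m$. For $z\in E$ we have $V_E(z)=\min_sW(Lz+s\theta)$, and $P_{\theta^\perp}L$ is an isomorphism from $E$ onto $\theta^\perp$. In the new coordinates $\langle z,u\rangle=y$ and $\langle z,v\rangle=z_1'-z_2'$, and both are constant along $\theta$. Lemma \ref{lem:cauchy} gives, for Borel $h\ge0$,
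$$
\E h\big(\langle Y_E,u\rangle,\langle Y_E,v\rangle\big)=\frac{\E\,h(\eta,g_1-g_2)\,\psi}{\E\psi},\qquad \psi=\Big|D+\sum_{i=1}^m\varphi(g_i)\Big|,
$$
where the $g_i$ are independent of $(\xi,\eta)$. With $S_1=\eta^2-\E\eta^2$ and $S_2=(g_1-g_2)^2-2\sigma^2$, this yields
\begin{equation}\label{eq:fpsi}
f_{Y_E}(u,v)=\frac{\E S_1S_2\psi}{\E\psi}-\frac{\E S_1\psi\ \E S_2\psi}{(\E\psi)^2}.
\end{equation}

Define
$$
\chi(t)=\E e^{it\varphi(g)},\quad\chi_0(t)=\E e^{itD},\quad\chi_1(t)=\E S_1e^{itD},\quad\chi_2(t)=\E S_2e^{it(\varphi(g_1)+\varphi(g_2))}.
$$
These functions are bounded, and by symmetry they are real and even. For $j=1,2$ we have $\chi_j(t)=-c_jt^2/2+O(t^4)$ near $0$, where $c_1=\Cov(\eta^2,D^2)$ and
$$
c_2=\Cov\big((g_1-g_2)^2,(\varphi(g_1)+\varphi(g_2))^2\big)=2\tau-4\big(\E g\varphi(g)\big)^2=2(\tau-2).
$$
Since $|r|=\frac1\pi\int_\R(1-\cos tr)t^{-2}dt$ and $\E S_1=\E S_2=\E S_1S_2=0$, we obtain
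\begin{gather*}
\E S_1\psi=-\frac1\pi\int_\R\chi_1\chi^m\frac{dt}{t^2},\qquad
\E S_2\psi=-\frac1\pi\int_\R\chi_0\chi_2\chi^{m-2}\frac{dt}{t^2},\\
\E S_1S_2\psi=-\frac1\pi\int_\R\chi_1\chi_2\chi^{m-2}\frac{dt}{t^2}.
\end{gather*}

Choose $\varepsilon,c>0$ such that $0<\chi(t)\le e^{-ct^2}$ for $|t|\le\varepsilon$. As $\varphi(g)$ has a density, $\sup_{|t|\ge\varepsilon}|\chi(t)|<1$. So the range $|t|\ge\varepsilon$ contributes an amount exponentially small in $m$ to each integral. On $|t|\le\varepsilon$ we substitute $t=r/s_m$, where $s_m^2=m\,\E\varphi(g)^2$. Since $\chi(r/s_m)^m\to e^{-r^2/2}$, dominated convergence gives
$$
\E S_j\psi\sim\frac{c_j}{\sqrt{2\pi}\,s_m}\quad(j=1,2),\qquad \E S_1S_2\psi\sim-\frac{c_1c_2}{2\sqrt{2\pi}\,s_m^3}.
$$
By the central limit theorem and the boundedness of $\psi/s_m$ in $L_2$, we have $\E\psi\sim2s_m/\sqrt{2\pi}$. Substituting in \eqref{eq:fpsi}, we get $f_{Y_E}(u,v)\sim-c_1c_2/(2s_m^4)$.
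\end{proof}

We now determine the sign of the planar covariance. The reason for it can be seen at $p=\infty$. There the unit ball associated with $W_\delta$ is the hexagon $\{|x|\le1,\ |y|\le1+\delta(1-|x|)\}$. The weight $D_\delta^2$ favours its two vertical sides, on which $y^2$ is on average smaller than on the whole hexagon.

\begin{proposition}\label{prop:planar}
If $5/2\le p<\infty$, then $\Cov(\eta^2,D^2)<0$ for all sufficiently small $\delta>0$.
\end{proposition}

The proof is an expansion around $W_0(x,y)=2V(x)+V(y)$. Put $\Delta_\delta=W_0-W_\delta$.

\begin{lemma}\label{lem:expansion}
Let $x\ne0$, $y\in\R$ and $0<\delta\le1$. The function $\Delta_\delta(x,y)$ is non-decreasing in $|y|$, and
\begin{gather}
0\le\Delta_\delta\le\frac{\delta^2\varphi(y)^2}{4|x|^{p-2}},\qquad \lim_{\delta\to0}\frac{\Delta_\delta}{\delta^2}=\frac{\varphi(y)^2}{4(p-1)|x|^{p-2}},\label{eq:Delta}\\
0\le D_\delta^2-4\varphi(x)^2\le\delta^2\varphi(y)^2,\qquad\lim_{\delta\to0}\frac{D_\delta^2-4\varphi(x)^2}{\delta^2}=\frac{p-2}{p-1}\,\varphi(y)^2.\label{eq:D}
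\end{gather}
\end{lemma}

\begin{proof}
If $y=0$ the minimizer is $t=0$ and there is nothing to prove, so by symmetry we assume $x,y>0$. The minimizer $t$ satisfies
\begin{equation}\label{eq:crit}
\varphi(x+t)-\varphi(x-t)=\delta\varphi(y-\delta t).
\end{equation}
The left-hand side is odd and strictly increasing in $t$. Hence $0<t<y/\delta$, $t\to0$ as $\delta\to0$, and
\begin{equation}\label{eq:t}
\lim_{\delta\to0}\frac t\delta=\frac{\varphi(y)}{2\varphi'(x)}=\frac{\varphi(y)}{2(p-1)x^{p-2}} .
\end{equation}
In particular $\partial_y\Delta_\delta=\varphi(y)-\varphi(y-\delta t)\ge0$. Also $\Delta_\delta\ge0$, because $0$ is a competitor in the definition of $W_\delta$. Next,
$$
\Delta_\delta=\big(V(y)-V(y-\delta t)\big)-\big(V(x+t)+V(x-t)-2V(x)\big).
$$
The limit in \eqref{eq:Delta} follows from Taylor's formula and \eqref{eq:t}. The first bracket is at most $\delta t\varphi(y)$. The second is at least $x^{p-2}t^2$, since
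$$
\frac{|x+t|^p+|x-t|^p}2\ge(x^2+t^2)^{p/2}\ge x^p+\frac p2x^{p-2}t^2 .
$$
Maximizing $\delta t\varphi(y)-x^{p-2}t^2$ over $t$ gives the upper bound in \eqref{eq:Delta}.

The function $\varphi$ is multiplicative, so by \eqref{eq:crit}
$$
D_\delta^2-4\varphi(x)^2=\delta^2\varphi(y-\delta t)^2-4\big(\varphi(x^2)-\varphi(x^2-t^2)\big).
$$
This gives the upper bound in \eqref{eq:D} and, together with \eqref{eq:t}, the limit. The lower bound holds because $\varphi(x+t)+\varphi(x-t)$ is non-decreasing in $t\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
Let $\E_0$ denote the expectation for the density proportional to $e^{-W_0}$. Under it $x$ and $y$ are independent and distributed as $2^{-1/p}g$ and $g$. Put
\begin{align*}
a&=\E_0e^{\Delta_\delta},& a'&=\E_0(y^2-\sigma^2)e^{\Delta_\delta},\\
b&=\E_0D_\delta^2e^{\Delta_\delta},& b'&=\E_0(y^2-\sigma^2)D_\delta^2e^{\Delta_\delta}.
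\end{align*}
Then $\Cov(\eta^2,D^2)=(ab'-a'b)/a^2$. Since $e^{\Delta_\delta}e^{-W_0}=e^{-W_\delta}$, the bound \eqref{eq:coercive} justifies each use of dominated convergence below. As $\delta\to0$, we have $a\to1$ and $b\to4\E_0|x|^{2p-2}$.

By Lemma \ref{lem:expansion} and the inequality $e^s-1\le se^s$,
$$
0\le\frac{D_\delta^2e^{\Delta_\delta}-4\varphi(x)^2}{\delta^2}\le(1+|x|^p)\varphi(y)^2e^{\Delta_\delta},
$$
and the quotient converges to $(p-2+|x|^p)\varphi(y)^2/(p-1)$ for $x\neq0$. Since $\E_0(y^2-\sigma^2)\varphi(x)^2=0$ and $\E_0|x|^p=\frac12$, we get
$$
\lim_{\delta\to0}\frac{b'}{\delta^2}=\frac\tau{p-1}\Big(p-\frac32\Big).
$$

To estimate $a'$, fix $x\ne0$ and consider
$$
J_\delta(x)=\E(g^2-\sigma^2)\big(e^{\Delta_\delta(x,g)}-1\big).
$$
This is the covariance of two non-decreasing functions of $|g|$, so $J_\delta(x)\ge0$. By \eqref{eq:Delta} and dominated convergence, $J_\delta(x)/\delta^2\to\tau|x|^{2-p}/(4(p-1))$. As $a'=\E_0J_\delta(x)$, Fatou's lemma gives
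$$
\liminf_{\delta\to0}\frac{a'}{\delta^2}\ge\frac\tau{4(p-1)}\,\E_0|x|^{2-p}.
$$
Altogether,
$$
\limsup_{\delta\to0}\frac{\Cov(\eta^2,D^2)}{\delta^2}\le\frac\tau{p-1}\Big(p-\frac32-\E_0|x|^{2-p}\,\E_0|x|^{2p-2}\Big).
$$

If $p\ge3$, the right-hand side is $-\infty$. If $2<p<3$, then \eqref{eq:moments} and the strict log-convexity of $\Gamma$ give
$$
\E_0|x|^{2-p}\,\E_0|x|^{2p-2}=\frac1{2(3-p)}\cdot\frac{\Gamma\big(\frac3p\big)\Gamma\big(2-\frac1p\big)}{\Gamma\big(1+\frac1p\big)^2}>\frac1{2(3-p)}.
$$
Finally,
$$
\frac1{2(3-p)}-\Big(p-\frac32\Big)=\frac{(2p-5)(p-2)}{2(3-p)},
$$
which is non-negative for $5/2\le p<3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Fix $\delta$ as in Proposition \ref{prop:planar}. By \eqref{eq:tau} and Proposition \ref{prop:glue}, there is $m$ such that $f_{Y_E}(u,v)>0$. By Lemma \ref{lem:transfer}(ii), for all large $N$ a random vector $X$ uniformly distributed on $P_{E\times\R^N}B_p^{m+3+N}$ satisfies $f_X(u,v)>0$. The subspace $E\times\R^N$ has codimension $2$, and normalizing $u$ and $v$ does not change the sign.

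Exchanging the fourth and fifth coordinates preserves the distribution of $X$, fixes $u$ and sends $v$ to $-v$. Hence $\E\langle X,u\rangle\langle X,v\rangle=0$. If $A$ is a linear map such that $AX$ is isotropic, then $u'=(A^*)^{-1}u$ and $v'=(A^*)^{-1}v$ are therefore orthogonal, and $f_{AX}(u',v')=f_X(u,v)>0$.
\end{proof}

\begin{rmk}
The parameters $\delta$, $m$ and $n_0$ depend on $p$, so there is no conflict with Theorem \ref{thm:cube}(a) as $p\to\infty$. The last estimate in the proof of Proposition \ref{prop:planar} is strict at $p=5/2$, so the construction also works for $p$ slightly below this value.
\end{rmk}

\section{The SNCP on projections of $B_p^n$ for $p<2$}

In this section we prove Theorem \ref{thm:small}. Fix $1\le p<2$. We consider a sequence of subspaces $E\subset\R^n$, of codimension $k$, along which $n\to\infty$ and $k/n\to0$. All limits are taken along this sequence.

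\begin{proposition}\label{prop:pair}
For each term of the sequence one can choose two indices $i\ne j$ such that $|P_{E^\perp}e_i|+|P_{E^\perp}e_j|\to0$ and $(\langle Y_E,e_i\rangle,\langle Y_E,e_j\rangle)$ converges in distribution to $(g_1,g_2)$.
\end{proposition}

We will compare $Y=Y_E$ with $G=(g_1,\dots,g_n)$ in relative entropy, in the manner of Csisz\'ar's proof of the conditional limit theorem \cite{C}. Write $H(Z|G)$ for the relative entropy of the law of $Z$ with respect to that of $G$. Besides Pinsker's inequality, we use two standard facts \cite[Chapter 4]{BLM}:
\begin{itemize}
\item $\E\phi(Z)\le H(Z|G)+\log\E e^{\phi(G)}$ for every bounded Borel function $\phi$;
\item since $G$ has independent coordinates, $\sum_JH(Z_J|G_J)\le H(Z|G)$ when $J$ runs over disjoint sets of indices.
\end{itemize}

Let $Q=P_{E^\perp}$. For $y\in E$, let $x(y)$ be a Borel choice of a minimizer of $V$ on $y+E^\perp$, and put $\Xi=x(Y)$. Thus $Y=\Xi-Q\Xi$ and $V(\Xi)=V_E(Y)$. Let $T$ be independent of $Y$, with density proportional to $e^{-V}$ on $E^\perp$, and let $Z=\Xi+T$. Differentiating the identity $\int_{E^\perp}e^{-sV}=s^{-k/p}\int_{E^\perp}e^{-V}$ at $s=1$ gives
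\begin{equation}\label{eq:T}
\sum_{i=1}^n\E|T_i|^p=k .
\end{equation}

\begin{lemma}\label{lem:entropy}
$H(Z|G)=o(n)$.
\end{lemma}

\begin{proof}
Let $I=\int_{\R^n}e^{-V}$, $I_1=\int_Ee^{-V_E}$ and $I_2=\int_{E^\perp}e^{-V}$. By Fubini's theorem, the density of $Z$ at the point $x(y)+t$, where $y\in E$ and $t\in E^\perp$, is $e^{-V(x(y))-V(t)}/(I_1I_2)$. Hence
$$
H(Z|G)=\E\big(V(\Xi+T)-V(\Xi)-V(T)\big)+\log\frac I{I_1I_2}.
$$
The expectation is at most $0$, because $T$ is symmetric and $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ for $p\le2$. By Brunn's theorem the central section is the largest one, so $\Vol(B_p^n)\le\Vol(P_EB_p^n)\Vol(B_p^n\cap E^\perp)$. Using \eqref{eq:radial} and Stirling's formula,
$$
\log\frac I{I_1I_2}\le\log\frac{\Gamma\big(1+\frac np\big)}{\Gamma\big(1+\frac{n-k}p\big)\Gamma\big(1+\frac kp\big)}=o(n).\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:tails}
$\Pro(|\Xi_i|\ge s)\le2e^{-V(s)}$ for every $i$ and every $s>0$.
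\end{lemma}

\begin{proof}
Let $A=\{y\in E:x(y)_i\ge s\}$. Since $V(r-s)\le V(r)-V(s)$ for $r\ge s$, every $y\in A$ satisfies
$$
V_E(y-sP_Ee_i)\le V(x(y)-se_i)\le V_E(y)-V(s).
$$
Integrating over $A$ gives $\int_Ae^{-V_E}\le e^{-V(s)}\int_Ee^{-V_E}$. The event $\Xi_i\le-s$ is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:normal}
$\E|Q\Xi|^2=o(n)$.
\end{lemma}

\begin{proof}
Fix $M>0$. For $z\in\R^n$ let $\bar z$ have coordinates $\max\{-M,\min\{z_i,M\}\}$. Then
$$
|Q\Xi|\le|Q\bar Z|+|\bar\Xi-\bar Z|+|\Xi-\bar\Xi| .
$$
Let $\gamma$ be a standard Gaussian vector independent of $G$. The coordinates of $\bar G$ are independent, symmetric and bounded by $M$, so
$$
\E\exp\Big(\frac{|Q\bar G|^2}{4M^2}\Big)=\E\exp\Big(\frac{\langle\bar G,Q\gamma\rangle}{\sqrt2M}\Big)\le\E\exp\Big(\frac{|Q\gamma|^2}4\Big)=2^{k/2}.
$$
Therefore $\E|Q\bar Z|^2\le4M^2(H(Z|G)+k)=o(n)$, by Lemma \ref{lem:entropy}.

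Next, $|\bar\Xi_i-\bar Z_i|\le\min\{2M,|T_i|\}$. So \eqref{eq:T} gives $\E|\bar\Xi-\bar Z|^2\le(2M)^{2-p}k=o(n)$. Finally, by Lemma \ref{lem:tails},
$$
\E|\Xi-\bar\Xi|^2\le4n\int_M^\infty se^{-V(s)}ds .
$$
We divide by $n$, pass to the limit along the sequence, and then let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
For each of the $\lfloor n/2\rfloor$ disjoint pairs $J=\{2l-1,2l\}$, put
$$
\varepsilon_J=H(Z_J|G_J)+\sum_{i\in J}\big(\E|T_i|^p+\E(Q\Xi)_i^2+|Qe_i|^2\big).
$$
By Lemmas \ref{lem:entropy} and \ref{lem:normal}, formula \eqref{eq:T} and the identity $\sum_i|Qe_i|^2=k$, we have $\sum_J\varepsilon_J=o(n)$. So we can choose $J$ with $\varepsilon_J\to0$. By Pinsker's inequality $Z_J$ converges in distribution to $(g_1,g_2)$, while $T_J$ and $(Q\Xi)_J$ tend to $0$ in probability. It remains to note that $Y_J=Z_J-T_J-(Q\Xi)_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
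If the theorem were false, there would be a sequence of subspaces as above for which every $P_EB_p^n$ has the full SNCP. Take $i,j$ from Proposition \ref{prop:pair}. The Gram matrix of the two vectors $P_E(e_i\pm e_j)/\sqrt2$ tends to the identity. Let $u,v\in E$ be their Gram--Schmidt orthonormalization. Then $(\langle Y,u\rangle,\langle Y,v\rangle)$ converges in distribution to $\frac1{\sqrt2}(g_1+g_2,g_1-g_2)$.

These random vectors are symmetric and log-concave, and they form a tight sequence. By Borell's lemma \cite[Appendix III]{MS} they have uniform exponential tails, so their moments converge. If $X$ is uniformly distributed on $P_EB_p^n$, Lemma \ref{lem:transfer}(i) gives
$$
\rho_X(u,v)\longrightarrow\frac{\E(g_1^2-g_2^2)^2}{4\sigma^4}=\frac{F(1/p)-1}2>1 ,
$$
because $1/p>1/2$. This is a contradiction.
\end{proof}

Corollary \ref{cor:diag} is the case $k=1$.

\begin{rmk}
The conflict with \cite[Corollary 1.2]{ABe2} can be traced to one term. The monomial $x_1^2x_2^2$, obtained in the proof of Proposition 4.1 of that paper, appears as $x_1x_2^2$ in its Lemmas 4.6 and 4.9. This removes a term $(\E g^2)^2$ from the quantity $\E h$ in the proof of its Lemma 4.10. With that term restored, $\E h$ tends to $\frac14(\E g^2)^2(F(1/p)-3)$, which is positive for $p<2$. The results of \cite{ABe2} on $B_p^n$ itself, and the lemma on $F$ that we have used, are not affected.
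\end{rmk}

\begin{thebibliography}{FHMNWZ}

\bibitem[AB1]{AB1} D. Alonso-Guti\'errez, J. Bastero, \emph{The variance conjecture on some polytopes}, in: Asymptotic Geometric Analysis, Fields Inst. Commun. 68, Springer, 2013, 1--20. arXiv:1209.4270.

\bibitem[AB2]{AB2} D. Alonso-Guti\'errez, J. Bastero, \emph{The variance conjecture on hyperplane projections of the $\ell_p^n$ balls}, Rev. Mat. Iberoam. 34 (2018), 879--904.

\bibitem[ABBW]{ABBW} D. Alonso-Guti\'errez, J. Bastero, J. Bernu\'es, P. Wolff, \emph{On the isotropy constant of projections of polytopes}, J. Funct. Anal. 258 (2010), 1452--1465.

\bibitem[ABe1]{ABe1} D. Alonso-Guti\'errez, J. Bernu\'es, \emph{The variance conjecture on projections of the cube}, arXiv:1703.09973.

\bibitem[ABe2]{ABe2} D. Alonso-Guti\'errez, J. Bernu\'es, \emph{The square negative correlation property on $\ell_p^n$-balls}, Israel J. Math. 230 (2019), 895--917. arXiv:1803.06847.

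\bibitem[ABP]{ABP} M. Anttila, K. Ball, I. Perissinaki, \emph{The central limit problem for convex bodies}, Trans. Amer. Math. Soc. 355 (2003), 4723--4735.

\bibitem[BN]{BN} F. Barthe, A. Naor, \emph{Hyperplane projections of the unit ball of $\ell_p^n$}, Discrete Comput. Geom. 27 (2002), 215--226.

\bibitem[BLM]{BLM} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[CK]{CK} Y. Chen, B. Klartag, \emph{Digesting the proof of the sharp thin-shell inequality}, arXiv:2607.23307.

\bibitem[C]{C} I. Csisz\'ar, \emph{Sanov property, generalized $I$-projection and a conditional limit theorem}, Ann. Probab. 12 (1984), 768--793.

\bibitem[FHMNWZ]{FHMNWZ} M. Fradelizi, A. Hubard, A. Manui, C. S. Ndiaye, S. Wang, A. Zvavitch, \emph{Volume and projection inequalities I: zonoids and Courtade's conjecture}, arXiv:2608.12681.

\bibitem[FMMZ]{FMMZ} M. Fradelizi, M. Madiman, M. Meyer, A. Zvavitch, \emph{On the volume of the Minkowski sums of zonoids}, J. Funct. Anal. 286 (2024), 110247.

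\bibitem[KL]{KL} B. Klartag, J. Lehec, \emph{Thin-shell bounds via parallel coupling}, arXiv:2507.15495.

\bibitem[L]{L} B. Letwin, \emph{The KLS constant is $O(\log^{1/4}n)$}, arXiv:2607.24164.

\bibitem[MS]{MS} V. Milman, G. Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}, Lecture Notes in Math. 1200, Springer, 1986.

\bibitem[SZ]{SZ} G. Schechtman, J. Zinn, \emph{On the volume of the intersection of two $L_p^n$ balls}, Proc. Amer. Math. Soc. 110 (1990), 217--224.

\bibitem[W]{W} J. O. Wojtaszczyk, \emph{The square negative correlation property for generalized Orlicz balls}, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1910, Springer, 2007, 305--313.

\end{thebibliography}

\end{document}
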